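\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\hQ}{\widehat{\mathcal{Q}}}
\newcommand{\hq}{\widehat{\mathfrak{Q}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp dimension-free sample complexity of the SAA policy for strongly convex stochastic dynamic programming equations}
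\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the dimension-free sample complexity of the Sample Average Approximation (SAA) policy, which is the policy that Stochastic Dual Dynamic Programming (SDDP) is used to approximate. We consider $T$-stage problems with independent noises and convex stage costs that are $\mu$-strongly convex in the current decision and $M$-Lipschitz in the previous one. In the worst case over all state dimensions, an expected out-of-sample loss $\varepsilon\le M^2/\mu$ is reached with $\Theta(M^2/(\mu\varepsilon))^{2^{T-1}-1}$ observations per stage, and not with fewer. If the costs remain jointly convex after the strongly convex quadratic is subtracted, the sharp exponent is $2^{T-2}$, although $O(TM^2/(\mu\varepsilon))$ observations then suffice for the optimal value and the first-stage decision. If in addition the costs are smooth, with a fixed condition number of at least $130$, the sample size needed for a small enough accuracy is exponential in $T$. The lower bounds also hold in the limit of any convergent run of SDDP on the sampled problem. As a by-product, we show that the stability bound $O(\min\{1,1/(\lambda N)\})$ for $\lambda$-strongly convex Lipschitz empirical risk minimization on the unit ball is tight, which answers a question of Burla and Livni.
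\end{abstract}

{\bf Keywords:} strongly convex optimization, sample complexity, Sample Average Approximation, Dynamic Programming, SDDP.

{\bf AMS subject classifications:} 90C15, 90C39, 68Q32.

\section{Introduction}

In this paper, we study how many observations of the noise are needed before the solution of sampled Dynamic Programming equations is a good policy for the original Multistage Stochastic Optimization Problem (MSOP). We consider $T$ stages, independent noises and strongly convex costs, and we look for bounds that hold in every dimension. We obtain matching upper and lower bounds, and they are doubly exponential in $T$.

The standard solution method for these problems is SDDP \cite{pereira}. Its convergence for convex problems is proved in \cite{glp,guigues}, and the iteration bounds of \cite{lan,zhangsun,leclere} are exponential in the dimension $n$ of the state. Strong convexity removes the dependence on $n$. This was shown for deterministic problems by Barros, Guigues, Liang and Monteiro \cite{bglm}, and for a variant of SDDP by Barros and Guigues \cite{bg}, whose paper is our starting point. For costs that are $\mu$-strongly convex in the current decision and $M$-Lipschitz in the previous one, both iteration bounds are built on the quantity
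\begin{equation}\label{iterbound}
O\left(\frac{TM^2}{\mu\varepsilon}\right)^{2^{T-1}-1}.
\end{equation}

The backward pass of these methods enumerates the outcomes of the noise. In applications, the noise of each stage is therefore first replaced by $N$ observations, and the policy computed for this Sample Average Approximation is then run on the true process \cite{shapsddp}. A dimension-free guarantee for the whole procedure requires a dimension-free bound on $N$. The classical multistage estimates rest on covering numbers and grow linearly with $n$ \cite{shap06}; see \cite{park} for Markovian data. For $T=2$, strong convexity again removes the dimension: the stability argument of \cite{be,ssss} bounds the expected loss by $O(M^2/(\mu N))$, see also \cite{liutong}. One would expect a similar bound, with a moderate factor in $T$, for more stages. We are not aware of earlier dimension-free bounds for the SAA policy on strongly convex problems with $T\ge3$.

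We show that this expectation is wrong. Let $\cE_{\cF}(N,T)$ be the worst-case expected loss of the SAA policy over the class $\cF$ of costs used in \cite{bg}, the dimension being arbitrary. Let $\cE_{\cJ}(N,T)$ be the same quantity for the subclass $\cJ$ of costs of the form $\frac\mu2\|x_t\|^2$ plus a convex function of $(x_t,x_{t-1})$. For all $N\ge1$ and $T\ge2$, and up to universal constants,
\begin{equation}\label{ourbound}
\cE_{\cF}(N,T)\asymp\frac{M^2}{\mu}\sum_{t=1}^{T-1}N^{-1/(2^t-1)},
\qquad
\cE_{\cJ}(N,T)\asymp\frac{M^2}{\mu}\sum_{t=1}^{T-1}N^{-1/2^{t-1}} .
\end{equation}
We draw attention to four points.
\begin{itemize}
\item[(i)] The exponent $2^{T-1}-1$ in \eqref{iterbound} is exactly the exponent of the sample complexity over $\cF$. It remains when the sampled problem is solved exactly.
\item[(ii)] In the class $\cJ$ the total cost is strongly convex in the whole sequence of decisions, and the SAA optimal value and first-stage decision have expected error at most $2TM^2/(\mu N)$. The policy can nevertheless fail completely. If $N\ge2$ and $T\ge2+2\log_2\log_2N$, there is a problem of dimension at most $14NT^2$ on which, for every sample, it loses a constant multiple of $TM^2/\mu$. This is the order of the guarantee for $N=1$.
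\item[(iii)] For smooth costs in $\cJ$ with a fixed condition number $\kappa\ge130$, the sample size needed for a small enough accuracy is singly exponential in $T$.
\item[(iv)] The lower bounds hold in the limit of every convergent run of SDDP on the sampled problem. The upper bounds concern the exact SAA policy only.
\end{itemize}
Because of the covering bounds, the dimension of the hard problems has to grow with $N$. In finite dimension, item (ii) says that after $O(\log\log n)$ stages, strong convexity no longer removes the need for $n/T^2$ observations, up to a constant.

The upper bounds combine the replace-one argument of \cite{be,ssss} with the square-root dependence of a decision on the previous state, which is also the origin of the exponent in \cite{bglm,bg}. The lower bounds are the main contribution. For $\cJ$, we borrow two devices from static problems: the family of separated directions of Feldman \cite{feldman}, and the idea of Burla and Livni \cite{bl} of a convex function that converts a sample mean into such a direction. The new ingredient is a stage cost which vanishes on every sampled outcome but, on a new outcome, replaces the length of the state by about its square root. For $\cF$, we construct convex functions with a universal Lipschitz constant such that any $N$ of them have a common zero in the unit ball while any $N+1$ of them sum to at least one. This also settles a static question: on the unit ball, \cite{bl} proves the lower bound $\Omega(1/(\lambda N^{3/2}))$ for $\lambda$-strongly convex empirical risk minimization with $N^{-3/2}\le\lambda\le N^{-1/2}$, and asks whether the upper bound $O(1/(\lambda N))$ is tight. We show that it is.

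Section \ref{secpb} gives the problem and the assumptions, and Section \ref{secsaa} defines the SAA policy. The bounds are proved in Section \ref{secan}. Two facts of convex analysis are recalled in the Appendix.

Norms are Euclidean, $[m]=\{1,\ldots,m\}$, $[s]_+=\max\{s,0\}$, and $\dist(x,K)$ is the distance from $x$ to $K$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For $\alpha>0$, the Huber function is $H_\alpha(s)=s^2/2$ for $0\le s\le\alpha$ and $H_\alpha(s)=\alpha s-\alpha^2/2$ for $s>\alpha$.

\section{Problem formulation}\label{secpb}

We use the model of \cite{bg}, with the same constants at all stages and with noises whose supports may be infinite.

\subsection{Three functional classes}

In a stage cost $G(y,x)$, the variable $y$ is the current decision and $x$ is the previous one.

\begin{definition}
Let $M,\mu,L>0$.
\begin{itemize}
\item[i)] $\cF(M,\mu)$ is the class of finite convex functions $G$ on a product of two Euclidean spaces such that $G(y,\cdot)$ is $M$-Lipschitz for every $y$ and $G(\cdot,x)$ is $\mu$-strongly convex for every $x$.
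\item[ii)] $\cJ(M,\mu)$ is the class of $G\in\cF(M,\mu)$ such that $G(y,x)-\frac\mu2\|y\|^2$ is convex in $(y,x)$.
\item[iii)] $\cJ_L(M,\mu)$ is the class of $L$-smooth $G\in\cJ(M,\mu)$. Its condition number is $\kappa=L/\mu$.
\end{itemize}
\end{definition}

The first class is that of \cite{bg}. The second is what quadratic regularization of a convex Lipschitz cost produces.

\subsection{The multistage problem}

Let $\mathcal C$ be one of these classes. A \emph{problem of class} $\mathcal C$ with $T\ge2$ stages satisfies:
\begin{itemize}
\item[(A1)] $X_t\subset\R^{n_t}$ is nonempty, compact and convex for $t=1,\ldots,T$;
\item[(A2)] $\xi_2,\ldots,\xi_T$ are independent, and $\xi_t$ takes values in a measurable space $\Xi_t$;
\item[(A3)] $F_1:\R^{n_1}\to\R$ is $\mu$-strongly convex, and $F_t(\cdot,\cdot\,;\xi)\in\mathcal C$ for $t\ge2$ and $\xi\in\Xi_t$. Moreover $F_t$ is measurable in $\xi$, and $\sup_{X_t\times X_{t-1}}|F_t(\cdot,\cdot\,;\xi_t)|$ is integrable.
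\end{itemize}
The problem is
\begin{equation}\label{msop}
\Q_0^*=\min\ \E\Big[F_1(x_1)+\sum_{t=2}^TF_t(x_t,x_{t-1};\xi_t)\Big],
\end{equation}
where $x_t\in X_t$ is a measurable function of $(\xi_2,\ldots,\xi_t)$. Its Dynamic Programming equations are $\Q_T\equiv0$,
\[
\Q_{t-1}(x)=\E\Big[\min_{y\in X_t}F_t(y,x;\xi_t)+\Q_t(y)\Big],\qquad \Q_0^*=\min_{X_1}\,(F_1+\Q_1).
\]
To treat all stages alike, we sometimes write $F_1(x_1,x_0;\xi_1)$ for $F_1(x_1)$. The problems in our lower bounds have finitely supported noises and a first-stage cost that is $M$-Lipschitz on $X_1$, so they meet all the assumptions of \cite{bg}.

\section{The SAA policy for $T$-stage strongly convex problems}\label{secsaa}

A \emph{sample} is an array $S=(\xi_t^i)$, $t=2,\ldots,T$, $i\in[N]$, of independent observations, where $\xi_t^i$ has the law of $\xi_t$. It is independent of the path $(\xi_2,\ldots,\xi_T)$ on which the policy is run.

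\medskip
\noindent\rule[0.5ex]{\columnwidth}{1pt}
\par\textbf{The SAA policy.}\\
\noindent\rule[0.5ex]{\columnwidth}{1pt}
\par\textbf{Input.} A sample $S$ with $N$ observations per stage.

\smallskip
\par\textbf{Step 1. Sampled Dynamic Programming equations.} Set $\hQ_T\equiv0$ and, for $t=T,\ldots,2$,
\[
\hq_{t-1}(x;\xi)=\min_{y\in X_t}F_t(y,x;\xi)+\hQ_t(y),\qquad
\hQ_{t-1}(x)=\frac1N\sum_{i=1}^N\hq_{t-1}(x;\xi_t^i).
\]
Set $\hQ_0=\min_{X_1}(F_1+\hQ_1)$.

\smallskip
\par\textbf{Step 2. Decisions.} For $t=1,\ldots,T$, observe $\xi_t$ and take $x_t=\hat p_t(x_{t-1};\xi_t)$, where
\begin{equation}\label{policy}
\hat p_t(x;\xi)=\argmin_{y\in X_t}\ F_t(y,x;\xi)+\hQ_t(y).
\end{equation}
\noindent\rule[0.5ex]{\columnwidth}{1pt}

We make three comments.
\begin{itemize}
\item The functions $\hq_t(\cdot\,;\xi)$ and $\hQ_t$ are convex and $M$-Lipschitz, because partial minimization and averaging preserve these properties. The minimizer in \eqref{policy} is unique.
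\item Step 1 solves \eqref{msop} on the \emph{sampled tree}, whose $N^{T-1}$ equally likely paths are $(\xi_2^{i_2},\ldots,\xi_T^{i_T})$. SDDP applied to this tree replaces $\hQ_t$ in \eqref{policy} by a maximum of cuts.
\item The SAA policy is also the rolling horizon policy which, at each stage, solves the sampled problem for all the remaining stages, always with the same observations, and implements its first decision.
\end{itemize}

For a policy $p$ that may depend on $S$, with decisions $x_t$, we put
\[
\loss(p)=\E\Big[\sum_{t=1}^TF_t(x_t,x_{t-1};\xi_t)\,\Big|\,S\Big]-\Q_0^*\ \ge0 .
\]
We denote by $\cE_{\mathcal C}(N,T)$ the supremum of $\E[\loss(\hat p)]$ over all $T$-stage problems of class $\mathcal C$, of all dimensions.

\begin{remark}\label{scaling}
Replace $F_t(y,x;\xi)$ by $\alpha F_t(y/\beta,x/\beta;\xi)$ and $X_t$ by $\beta X_t$, with $\alpha,\beta>0$. Then $(M,\mu)$ becomes $(\alpha M/\beta,\alpha\mu/\beta^2)$, $\kappa$ is unchanged, and both $\loss(\hat p)$ and $M^2/\mu$ are multiplied by $\alpha$. It is therefore enough to prove each lower bound for one pair $(M,\mu)$.
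\end{remark}

\section{Sample complexity of the SAA policy applied to strongly convex problems}\label{secan}

We first prove the upper bounds, then construct the hard problems, and finally collect the results in Theorem \ref{main}. Throughout, $R:=2M/\mu$.

\subsection{Upper bounds}

The first lemma reduces the loss to the effect of one observation on the state that precedes it. For $s\in[T-1]$, let $\beta_s$ be the supremum of $\|x_s-x_s'\|$, where $x_s,x_s'$ are the stage-$s$ decisions, along the same arbitrary path, of the SAA policies of two samples that differ in one observation of stage $s+1$.

\begin{lemma}\label{lemdec}
We have $\E[\hQ_0]\le\Q_0^*$ and $\E[\loss(\hat p)]\le M\sum_{s=1}^{T-1}\beta_s$.
\end{lemma}

\begin{proof}
The function $\hQ_t$ is independent of the observations of stage $t$, and the expectation of a minimum is at most the minimum of the expectations. Backward induction gives $\E[\hQ_t(x)]\le\Q_t(x)$ for every $x$, and then $\E[\hQ_0]\le\Q_0^*$.

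Along the decisions of $\hat p$, the definitions in Step 1 give
\begin{equation}\label{telescope}
\sum_{t=1}^TF_t(x_t,x_{t-1};\xi_t)=\hQ_0+\sum_{s=1}^{T-1}\Big[\hq_s(x_s;\xi_{s+1})-\hQ_s(x_s)\Big].
\end{equation}
Exchange $\xi_{s+1}$ and $\xi_{s+1}^i$. This preserves the joint law of the sample and the path. It leaves $\hq_s$ unchanged, since this function only involves observations of stages $s+2,\ldots,T$. It turns $x_s$ into a point $x_s^i$ with $\|x_s-x_s^i\|\le\beta_s$. Hence the $s$-th bracket in \eqref{telescope} has expectation
\[
\frac1N\sum_{i=1}^N\E\big[\hq_s(x_s^i;\xi_{s+1}^i)-\hq_s(x_s;\xi_{s+1}^i)\big]\le M\beta_s. \qedhere
\]
\end{proof}

Next, we bound the dependence of a decision on the previous state.

\begin{lemma}\label{lemholder}
Let $y=\hat p_t(x;\xi)$ and $y'=\hat p_t(x';\xi)$. In the class $\cF(M,\mu)$ we have $\|y-y'\|^2\le R\|x-x'\|$. In the class $\cJ_L(M,\mu)$ we have $\|y-y'\|\le\sqrt\kappa\,\|x-x'\|$.
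\end{lemma}

\begin{proof}
The two objectives in \eqref{policy} differ by at most $M\|x-x'\|$ at every point, so the first claim follows from Lemma \ref{lempert}.

For the second, let $\Phi(y,x)=F_t(y,x;\xi)+\hQ_t(y)$ and $g=\nabla_xF_t(y,x;\xi)$. The gradient inequality for the convex function $F_t-\frac\mu2\|y\|^2$ and the optimality condition for $y$ give
\[
\Phi(y',x')\ge\Phi(y,x)+\langle g,x'-x\rangle+\tfrac\mu2\|y'-y\|^2 .
\]
On the other hand, $\Phi(y',x')\le\Phi(y,x')\le\Phi(y,x)+\langle g,x'-x\rangle+\frac L2\|x'-x\|^2$.
\end{proof}

A change in an observation of stage $s+1$ travels backward to the first decision through the functions $\hQ_t$, and then forward to $x_s$ through the states. The next lemma accounts for both directions.

\begin{lemma}\label{lemstab}
For $s\in[T-1]$,
\[
\frac{\beta_s}{R}\le
\begin{cases}
9\,N^{-1/(2^s-1)}&\text{in the class }\cF(M,\mu),\\
3\,N^{-1/2^{s-1}}&\text{in the class }\cJ(M,\mu),\\
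2\,\kappa^{(s-1)/2}/N&\text{in the class }\cJ_L(M,\mu)\text{ with }\kappa\ge4.
\end{cases}
\]
\end{lemma}

\begin{proof}
Fix two samples that differ in one observation of stage $s+1$, and mark the objects of the second with a prime. The function $\varphi=\hQ_s-\hQ_s'$ is $(2M/N)$-Lipschitz. Put
\[
\sigma=\frac1R\,\max_{t\le s}\ \sup_{x,\xi}\ \|\hat p_t(x;\xi)-\hat p_t'(x;\xi)\| .
\]
Since $\hQ_t-\hQ_t'$ is $2M$-Lipschitz, Lemma \ref{lempert} gives $\sigma\le1$.

Start the two policies at some stage $t\le s$ from the same previous state, and run them on the same arbitrary outcomes. Let $\delta_u=\|x_u-x_u'\|/R$, and let $\Delta<\infty$ be the supremum of $\delta_s$ over all such choices. It suffices to bound $\Delta$. By Lemma \ref{lemholder}, $\delta_t\le\sigma$ and $\delta_{u+1}\le\sqrt{\delta_u}+\sigma$ for $t\le u<s$. As $\sqrt3+1\le3$, induction gives $\delta_u\le3\sigma^{2^{t-u}}$, so that
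\begin{equation}\label{forward}
\Delta\le3\,\sigma^{2^{1-s}} .
\end{equation}

To bound $\sigma$, fix $t\le s$, a state $y_{t-1}$ and an outcome $\xi_t$. The two sampled trees coincide at stages $t+1,\ldots,s$; let $\hE$ be the average over the paths of this common tree. For feasible nonanticipative decisions $\mathbf y=(y_t,\ldots,y_s)$ on it, let
\[
\Phi(\mathbf y)=\hE\Big[\sum_{u=t}^sF_u(y_u,y_{u-1};\xi_u)+\hQ_s(y_s)\Big],\qquad
\Phi'(\mathbf y)=\Phi(\mathbf y)-\hE[\varphi(y_s)].
\]
The policies $\hat p$ and $\hat p'$ generate minimizers $\mathbf y$ of $\Phi$ and $\mathbf y'$ of $\Phi'$, and
\begin{equation}\label{twogaps}
[\Phi(\mathbf y')-\Phi(\mathbf y)]+[\Phi'(\mathbf y)-\Phi'(\mathbf y')]=\hE[\varphi(y_s')-\varphi(y_s)]\le\frac{2M}{N}\,\hE\|y_s-y_s'\| .
\end{equation}

\emph{Class $\cF$.} We have $\Phi(\mathbf y')\ge F_t(y_t',y_{t-1};\xi_t)+\hQ_t(y_t')\ge\Phi(\mathbf y)+\frac\mu2\|y_t-y_t'\|^2$, and similarly for $\Phi'$. Then \eqref{twogaps} gives $\mu\|y_t-y_t'\|^2\le2MR\Delta/N$, that is, $\sigma^2\le\Delta/N$. By \eqref{forward}, $\Delta^{2^s}\le3^{2^s}\Delta/N$, and therefore $\Delta\le9N^{-1/(2^s-1)}$.

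\emph{Class $\cJ$.} Now $\Phi$ and $\Phi'$ are $\mu$-strongly convex for the norm $(\sum_u\hE\|y_u\|^2)^{1/2}$. So \eqref{twogaps} and the Cauchy--Schwarz inequality give
\begin{equation}\label{treestab}
\Big(\sum_{u=t}^s\hE\|y_u-y_u'\|^2\Big)^{1/2}\le\frac RN .
\end{equation}
In particular $\sigma\le1/N$, and \eqref{forward} gives the claim.

\emph{Class $\cJ_L$.} Here $\delta_t\le1/N$ and $\delta_{u+1}\le\sqrt\kappa\,\delta_u+1/N$, and we sum a geometric series.
\end{proof}

Inequality \eqref{treestab} says that, in the class $\cJ$, the decisions are very stable on average over the sampled tree. The next lemma uses this to show that the optimal value and the first decision are accurate, and that the sample contains enough information for a good policy. It serves as a point of comparison for the lower bounds; for dimension-free guarantees obtained by stochastic approximation, see \cite{lanzhou,zj}.

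\begin{lemma}\label{lembench}
For a problem of class $\cJ(M,\mu)$, there is a policy $\tilde p$ which uses the distributions only through $S$, has the same first decision $x_1$ as $\hat p$, and satisfies
\[
\E[\hQ_0]\le\Q_0^*\le\E[(F_1+\Q_1)(x_1)]\le\Q_0^*+\E[\loss(\tilde p)]\le\E[\hQ_0]+\frac{2(T-1)M^2}{\mu N}.
\]
\end{lemma}

\begin{proof}
Let $S^{(t)}$ be $S$ with $\xi_2^1,\ldots,\xi_t^1$ replaced by the realized $\xi_2,\ldots,\xi_t$, so that $S^{(1)}=S$. Let $x_1^{(t)},\ldots,x_t^{(t)}$ be the decisions of the SAA policy of $S^{(t)}$ along the realized path. The policy $\tilde p$ takes $x_t^{(t)}$ at stage $t$. Only the last inequality needs a proof. For $t\ge2$,
\[
F_t\big(x_t^{(t)},x_{t-1}^{(t-1)};\xi_t\big)\le F_t\big(x_t^{(t)},x_{t-1}^{(t)};\xi_t\big)+M\big\|x_{t-1}^{(t)}-x_{t-1}^{(t-1)}\big\| .
\]
The sample $S^{(t)}$ has the law of $S$, and up to stage $t$ the realized path is the path $(1,\ldots,1)$ of its tree. Observations within a stage are exchangeable, so in expectation this path may be replaced by the average over all paths. The expectations of the first terms on the right, together with $\E[F_1(x_1)]$, thus add up to $\E[\hQ_0]$. The samples $S^{(t-1)}$ and $S^{(t)}$ differ in one observation of stage $t$. By exchangeability at stages $2,\ldots,t-1$ and by \eqref{treestab}, the second term has expectation at most $MR/N$.
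\end{proof}

\subsection{A hard problem of class $\cJ$}

The state has two parts, $x=(w,z)$. The part $w$ carries the empirical distributions of all stages back to stage $1$. There, they select a very short vector $z_1$ whose direction identifies them. Each outcome that is absent from the sample then lengthens this vector. The sampled problem contains no such outcome, so it does nothing to prevent the growth.

\begin{lemma}\label{lemJ}
Let $N\ge1$, $T\ge2$, and let $r_1,\ldots,r_T>0$ satisfy
\begin{equation}\label{admissible}
r_1\le\frac{2^{-T-1}}N,\qquad 4r_t^2\le r_{t-1}\quad(t=2,\ldots,T).
\end{equation}
Put $\rho_t=4r_t/r_{t-1}$ and $L=\max\{6,\,2+\max_t\rho_t^2\}$. There is a problem of class $\cJ_L(6,1)$, of dimension at most $14NT^2$, such that for every sample
\[
\loss(\hat p)\ge\frac12\sum_{t=2}^Tr_t^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{admissible}, $r_t\le1/4$ for all $t$, and $r_t\le1/\rho_t$ for $t\ge2$.

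\emph{Step 1: the noise and the directions.} Let $m=2NT$ and let each $\xi_t$ be uniform on $[m]$. Let $\cA$ be the set of all possible lists $a=(a_2,\ldots,a_T)$ of empirical distributions; thus $a_t\in\R^m$ is a probability vector whose entries are multiples of $1/N$. Then $|\cA|\le2^{(N+m)(T-1)}\le e^{d/8}$ for $d=6(N+m)(T-1)$. We choose unit vectors $e^a\in\R^d$, $a\in\cA$, with
\begin{equation}\label{code}
\langle e^a,e^{a'}\rangle\le1/2\qquad(a\ne a').
\end{equation}
They can be chosen one at a time in $\{\pm d^{-1/2}\}^d$, since by Hoeffding's inequality each choice excludes a fraction at most $e^{-d/8}$ of this set.

Let $W=(\R^m)^{T-1}$, with blocks numbered $2,\ldots,T$. Let $\chi_t(j)\in W$ have block $t$ equal to the $j$-th coordinate vector minus $\mathbf 1/m$, and all other blocks zero. Then $\|\chi_t(j)\|\le1$ and $\E[\chi_t(\xi_t)]=0$. Define
\[
b_T^a=0,\qquad b_{t-1}^a=\sum_{j}a_t(j)\chi_t(j)+\tfrac12b_t^a,\qquad b^a=b_1^a .
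\]
The blocks are orthogonal, so $\|b_t^a\|^2\le4/3$. Block $t$ of $b^a$ is $2^{2-t}(a_t-\mathbf 1/m)$. Hence, for $a\ne a'$,
\begin{equation}\label{sep}
\|b^a-b^{a'}\|^2\ge\frac{2\cdot4^{2-T}}{N^2}\ge128\,r_1^2,\qquad
\|b^a\|^2\ge\frac1N-\frac1m\ge\frac3{4N}\ge48\,r_1^2 .
\end{equation}
Each $X_t$ is the product of the unit balls of $W$ and $\R^d$. Its dimension is $N(14T+6)(T-1)\le14NT^2$.

\emph{Step 2: the first-stage cost.} Add an index $0$ with $b^0=0$ and $e^0=0$, and put $g^a=(b^a/2,-r_1e^a)$. Let
\[
\psi_0(x)=\max_{a\in\cA\cup\{0\}}\Big\{\langle g^a,x\rangle-\frac{\|b^a\|^2}{32}\Big\},\qquad
\psi(x)=\min_{x'}\big\{\psi_0(x')+2\|x-x'\|^2\big\},
\]
and $F_1(x)=\frac12\|x\|^2+\psi(x)$. We have $\psi\ge0=\psi(0)$. By Lemma \ref{lemmoreau}, $\psi$ is convex, $1$-Lipschitz and $4$-smooth. We claim that
\begin{equation}\label{gradpsi}
\nabla\psi(x^a)=g^a\quad\text{at}\quad x^a:=(b^a/4,\ r_1e^a),\qquad a\in\cA .
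\end{equation}
At the point $x^a-g^a/4=(b^a/8,\frac54r_1e^a)$, the piece $a$ of $\psi_0$ exceeds the piece $a'\ne a$ by
\[
\tfrac1{32}\|b^a-b^{a'}\|^2-\tfrac54r_1^2\big(1-\langle e^a,e^{a'}\rangle\big).
\]
By \eqref{sep}, this is at least $(4-\frac52)r_1^2$ if $a'\in\cA$, and at least $(\frac32-\frac54)r_1^2$ if $a'=0$. So $g^a\in\partial\psi_0(x^a-g^a/4)$, and Lemma \ref{lemmoreau} gives \eqref{gradpsi}.

\emph{Step 3: the other costs.} For $t\ge2$ and $j\in[m]$, consider the polyhedron
\[
K_{t,j}=\big\{v\in\R^d:\ \langle e^a,v\rangle\le2r_t\ \text{ for all }a\in\cA\text{ with }a_t(j)=0\big\}.
\]
With $\gamma_t=1$ for $t<T$ and $\gamma_T=2$, let $F_t\big((w',z'),(w,z);j\big)=U_t(w',w;j)+V_t(z',z;j)$, where
\begin{align*}
U_t(w',w;j)&=\tfrac{\gamma_t}2\|w'\|^2+2H_2(\|w'-w\|)-\langle\chi_t(j),w\rangle,\\
V_t(z',z;j)&=\tfrac12\|z'\|^2+H_{1/\rho_t}\big(\dist(\rho_tz-z',K_{t,j})\big).
\end{align*}
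By Lemma \ref{lemmoreau}, the Huber terms are convex, $U_t$ is $5$-Lipschitz in $w$ and $6$-smooth, and $V_t$ is $1$-Lipschitz in $z$ and $(2+\rho_t^2)$-smooth. Thus $F_t\in\cJ_L(6,1)$. For $a\in\cA$ we have two properties.
\begin{itemize}
\item[(P1)] If $a_t(j)>0$, then $V_t(0,z;j)=0$ for $z=0$ and for $z=r_{t-1}e^a$.
\item[(P2)] If $a_t(j)=0$, then $V_t(\cdot,r_{t-1}e^a;j)$ is minimized at $z'=r_te^a$, with value $r_t^2$.
\end{itemize}
Note that $\rho_tr_{t-1}e^a=4r_te^a$. In (P1), the index $a$ does not occur in the definition of $K_{t,j}$, so $4r_te^a\in K_{t,j}$ by \eqref{code}; also $0\in K_{t,j}$. In (P2), $K_{t,j}$ contains $2r_te^a$ and lies in the half-space $\langle e^a,v\rangle\le2r_t$. The projection of $4r_te^a-z'=3r_te^a$ on $K_{t,j}$ is therefore $2r_te^a$, at distance $r_t\le1/\rho_t$. By Lemma \ref{lemmoreau}, the gradient of $V_t$ in $z'$ is $r_te^a-r_te^a=0$. The value is $r_t^2/2+r_t^2/2$.

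\emph{Step 4: the sampled cost-to-go functions.} Fix a sample, and let $a\in\cA$ be its list of empirical distributions. For $t\ge2$, costs and constraints separate in $w$ and $z$. Hence $\hQ_t(w,z)=q_t(w)+h_t(z)$ for $t\ge1$, where $q_t$ and $h_t$ are the sampled cost-to-go functions of the costs $U$ and $V$. Since $V_t\ge0$, property (P1) and backward induction give
\begin{equation}\label{hzero}
h_t\ge0,\qquad h_t(0)=h_t(r_te^a)=0 .
\end{equation}
We claim that $q_t(w)=\frac12\|w\|^2-\langle b_t^a,w\rangle+\text{const}$ on the unit ball, for $t<T$. If $t=T$, or if the claim holds for $t$, then the $w$-part of the stage-$t$ objective is, up to a constant,
\[
\|w'\|^2-\langle b_t^a,w'\rangle+\|w'-w\|^2-\langle\chi_t(j),w\rangle .
\]
Its minimizer $w'=w/2+b_t^a/4$ lies in the interior of the unit ball. The minimum is $\frac12\|w\|^2-\langle\frac12b_t^a+\chi_t(j),w\rangle+\text{const}$. Averaging over the sample gives the claim for $t-1$.

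\emph{Step 5: the SAA policy.} By \eqref{gradpsi}, the gradient of $F_1(w,z)+q_1(w)$ at $x^a$ is
\[
\big(\tfrac14b^a+\tfrac12b^a+\tfrac14b^a-b^a,\ \ r_1e^a-r_1e^a\big)=0 .
\]
Together with \eqref{hzero}, this shows that $x_1=x^a$, and so $z_1=r_1e^a$. Let $E$ be the event that $a_t(\xi_t)=0$ for all $t=2,\ldots,T$. Given the sample, it has probability at least $1-(T-1)N/m\ge1/2$. On $E$, property (P2) and \eqref{hzero} show by induction that $z_t=r_te^a$ and $V_t(z_t,z_{t-1};\xi_t)=r_t^2$ for all $t\ge2$.

For any policy, the terms $\langle\chi_t(\xi_t),w_{t-1}\rangle$ have mean zero, and all other terms of the cost are nonnegative. The expected cost of $\hat p$ is thus at least $\frac12\sum_{t\ge2}r_t^2$. Finally $\Q_0^*\le0$, because the decisions $x_t\equiv0$ cost nothing.
\end{proof}

\subsection{A hard problem of class $\cF$}

To reach the exponent $2^{T-1}-1$, we need a static problem on the unit ball in which every point of empirical cost $1/(2N)$ or less has a true cost of order one. The construction of \cite{bl} tolerates an error of order $N^{-3/2}$ only, which would give a smaller exponent. The next lemma provides the right order. Its integral of tensor products is in the spirit of Belovs' solution of the adversary bound for group testing \cite{belovs}.

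\begin{lemma}\label{lemhelly}
For every $N\ge2$ there are nonnegative, convex, $7$-Lipschitz functions $f_j:\R^n\to\R$, $j\in[N^2]$, with $n=O(N^3\log N)$, such that:
\begin{enumerate}
\item any $N$ of them have a common zero in the unit ball;
\item the sum of any $N+1$ of them is at least $1$ at every point of $\R^n$;
\item there is a point $\bar z$ in the unit ball with $f_j(\bar z)\le4/N$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=N^2$. The letters $A,B,C$ denote subsets of $[m]$ with $N$ elements. For $j\in A$, put
\[
k(A,j,B)=\begin{cases}1/|A\setminus B|&\text{if }j\notin B,\\ 0&\text{if }j\in B.\end{cases}
\]
We first write $k/\pi$ as an inner product of unit vectors. Consider the Hilbert space of square integrable functions from $[0,\pi/2]$, with the uniform probability measure, to $(\R^2)^{\otimes m}$. Let $v_B(\theta)$ be the tensor product whose $i$-th factor is $(1,0)$ if $i\in B$ and $(\cos\theta,\sin\theta)$ otherwise. For $j\in A$, let $u_{A,j}(\theta)$ be $v_A(\theta)$ with its $j$-th factor replaced by $(0,1)$. These are unit vectors. If $j\in B$, then $\langle u_{A,j},v_B\rangle=0$. If $j\notin B$, the factor $j$ contributes $\sin\theta$, each of the other $2|A\setminus B|-1$ elements of the symmetric difference of $A$ and $B$ contributes $\cos\theta$, and all remaining factors contribute $1$. Hence
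\[
\langle u_{A,j},v_B\rangle=\frac2\pi\int_0^{\pi/2}\sin\theta\,(\cos\theta)^{2|A\setminus B|-1}\,d\theta=\frac1{\pi|A\setminus B|}.
\]

By the Johnson--Lindenstrauss lemma \cite{jl}, any $P\ge2$ unit vectors can be replaced by unit vectors in dimension $O(\delta^{-2}\log P)$ while changing their inner products by at most $\delta\in(0,1)$. Here $P\le(N+1)N^{2N}$. With $\eta=1/(20(N+1))$, we thus obtain unit vectors in $\R^n$, $n=O(N^3\log N)$, denoted by the same letters, such that
\[
|\pi\langle u_{A,j},v_B\rangle-k(A,j,B)|\le\eta .
\]
Let $K$ be the convex hull of the $v_B$, and define
\[
f_j(z)=\frac{10}9\Big[\pi\max_{A\ni j}\langle u_{A,j},z\rangle+\pi\dist(z,K)-\eta\Big]_+ .
\]
These functions are nonnegative and convex, with Lipschitz constant $20\pi/9\le7$.

1. If $j\in B$, then $f_j(v_B)=0$.

2. Let $\sum_B\alpha_Bv_B$ be the projection of $z$ on $K$, written as a convex combination. Since $\|u_{A,j}\|=1$, we have for every $A\ni j$
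\[
\tfrac9{10}f_j(z)\ge\sum_B\alpha_Bk(A,j,B)-2\eta .
\]
Fix $C$ and $i\notin C$. For $j\in C$, take $A=C$. As $\sum_{j\in C}k(C,j,B)=1$ for every $B\ne C$, we get $\frac9{10}\sum_{j\in C}f_j(z)\ge1-\alpha_C-2N\eta$. For the index $i$, let $A$ be $C$ with one element replaced by $i$. Then $k(A,i,C)=1$, so $\frac9{10}f_i(z)\ge\alpha_C-2\eta$. The two bounds add up to $1-2(N+1)\eta=\frac9{10}$.

3. Partition $[m]$ into sets $B_1,\ldots,B_N$ with $N$ elements and let $\bar z=\frac1N\sum_lv_{B_l}\in K$. For each $A$, at most one $l$ has $|A\setminus B_l|<N/2$. Hence $\frac1N\sum_lk(A,j,B_l)\le3/N$, and $f_j(\bar z)\le4/N$.
\end{proof}

We now place these functions at the last stage, behind a deterministic chain that weakens the strong convexity at each step.

\begin{lemma}\label{lemF}
Let $N\ge20$ and $T\ge2$. There is a problem of class $\cF(7,1)$, of dimension $O(N^3\log N)$, in which only $\xi_T$ is random and such that
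\[
\loss(\hat p)\ge\tfrac14N^{-1/(2^{T-1}-1)}
\]
whenever $\xi_T^1,\ldots,\xi_T^N$ are distinct. This happens with probability at least $1/2$.
\end{lemma}

\begin{proof}
Take $n$ and the $f_j$ from Lemma \ref{lemhelly}, and define on $\R^n\times\R^n$
\[
G(y,x)=H_3(\|y-x\|)+\big[\tfrac12\|y\|^2+\|x\|-\tfrac32\big]_+ .
\]
This function is convex, nonnegative and $4$-Lipschitz in $x$, and $G(z,z)=0$ for $\|z\|\le1$. It is also $1$-strongly convex in $y$. Indeed, fix $x$. If $\frac12\|y\|^2+\|x\|\le\frac32$, then $\|y-x\|\le\|y\|+\frac32-\frac12\|y\|^2\le2$. So the open sets $\{y:\|y-x\|<3\}$ and $\{y:\frac12\|y\|^2+\|x\|>\frac32\}$ cover $\R^n$. On each of them, one of the two terms of $G$ is $\frac12\|y\|^2$ plus an affine function. Thus $G(\cdot,x)-\frac12\|\cdot\|^2$ is locally convex, hence convex.

Let $r=N^{-1/(2^{T-1}-1)}$ and $r_t=r^{2^{T-1-t}}$ for $t\in[T-1]$. Then $r_{T-1}=r$, $r_{t-1}=r_t^2$ and $r_1^2=r/N$. Let each $X_t$ be the unit ball, let $\xi_T$ be uniform on $[N^2]$, and let
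\begin{gather*}
F_1(y)=\tfrac12\|y\|^2,\qquad F_t(y,x)=r_t^2\,G(y/r_t,\,x/r_{t-1})\quad(1<t<T),\\
F_T(y,x;j)=\tfrac12\|y\|^2+rf_j(x/r).
\end{gather*}
This problem is of class $\cF(7,1)$ and its costs are nonnegative. For $\|z\|\le1$, the decisions $x_t=r_tz$ for $t<T$ and $x_T=0$ cost at most $r/(2N)+rf_{\xi_T}(z)$. Taking $z=\bar z$ gives $\Q_0^*\le9r/(2N)$.

The observations of stage $T$ are distinct with probability at least $1-\binom N2/N^2\ge1/2$. In that case let $C$ be their set. Taking for $z$ a common zero of the $f_j$, $j\in C$, gives $\hQ_0\le r/(2N)$. The decision $x_{T-1}$ of $\hat p$ does not depend on the path, and so $\sum_{j\in C}f_j(x_{T-1}/r)\le N\hQ_0/r\le1/2$. By item 2 of Lemma \ref{lemhelly}, $f_i(x_{T-1}/r)\ge1/2$ for every $i\notin C$. Therefore
\[
\loss(\hat p)\ge\frac r2\Big(1-\frac1N\Big)-\frac{9r}{2N}=r\Big(\frac12-\frac5N\Big)\ge\frac r4 .\qedhere
\]
\end{proof}

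\subsection{The sample complexity}

We can now state the main result.

\begin{theorem}[Worst-case loss of the SAA policy for strongly convex problems]\label{main}
There is a universal constant $c>0$ such that the following hold for all $M,\mu>0$, $N\ge1$ and $T\ge2$.
\begin{enumerate}
\item For the class $\cF(M,\mu)$,
\[
c\,\frac{M^2}\mu\sum_{t=1}^{T-1}N^{-1/(2^t-1)}\le\cE_{\cF}(N,T)\le18\,\frac{M^2}\mu\sum_{t=1}^{T-1}N^{-1/(2^t-1)} .
\]
\item For the class $\cJ(M,\mu)$,
\[
c\,\frac{M^2}\mu\sum_{t=1}^{T-1}N^{-1/2^{t-1}}\le\cE_{\cJ}(N,T)\le6\,\frac{M^2}\mu\sum_{t=1}^{T-1}N^{-1/2^{t-1}} .
\]
\item For the class $\cJ_L(M,\mu)$ with $\kappa=L/\mu\ge130$,
\[
c\,\frac{M^2}\mu\min\Big\{\frac1\kappa,\frac{(\kappa/65)^{T-1}}{N^2}\Big\}\le\cE_{\cJ_L}(N,T)\le8\,\frac{M^2}\mu\,\frac{\kappa^{(T-2)/2}}N .
\]
\end{enumerate}
The lower bounds in items 2 and 3 hold for every sample, on problems of dimension at most $14NT^2$. The lower bound in item 1 holds on problems of dimension polynomial in $N$ and $T$.
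\end{theorem}

\begin{proof}
The upper bounds follow from Lemmas \ref{lemdec} and \ref{lemstab}, since $MR=2M^2/\mu$. For the lower bounds we use Remark \ref{scaling}.

For item 2, apply Lemma \ref{lemJ} with equalities in \eqref{admissible}, that is, with $4r_t=(2^{T-1}N)^{-2^{1-t}}$. Then
\[
\loss(\hat p)\ge\frac18\sum_{t=1}^{T-1}r_t=\frac1{32}\sum_{t=1}^{T-1}2^{-(T-1)2^{1-t}}N^{-1/2^{t-1}} .
\]
For $t\ge T/2$ we have $(T-1)2^{1-t}\le(2t-1)2^{1-t}\le3/2$, so the first factor is at least $1/3$. These indices make up at least half of $[T-1]$, and $N^{-1/2^{t-1}}$ is nondecreasing in $t$. Hence $\loss(\hat p)\ge\frac1{192}\sum_{t=1}^{T-1}N^{-1/2^{t-1}}$.

For item 1, the inequality $N^{-1/(2^t-1)}\le N^{-1/2^t}$ gives
\[
\sum_{t=1}^{T-1}N^{-1/(2^t-1)}\le N^{-1/(2^{T-1}-1)}+\sum_{t=1}^{T-1}N^{-1/2^{t-1}} .
\]
The last sum is $O(\mu\,\cE_{\cF}/M^2)$ by item 2, since $\cJ\subset\cF$. If $N\ge20$, so is the first term on the right, by Lemma \ref{lemF}. If $N<20$, that term is at most $20/N$, hence at most $20$ times the last sum.

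For item 3, let $\rho=\sqrt{\kappa-2}$ and
\[
r_T=\min\Big\{\frac1\rho,\frac{(\rho/8)^{T-1}}{4N}\Big\},\qquad r_t=(4/\rho)^{T-t}\,r_T .
\]
Then $\rho_t=\rho$, $r_t\le1/\rho$ and $r_1\le2^{-T-1}/N$, so \eqref{admissible} holds. Lemma \ref{lemJ} gives a problem with condition number $\kappa$ and $\loss(\hat p)\ge r_T^2/2$. It remains to note that $\rho^2/64\ge\kappa/65$ for $\kappa\ge130$.
\end{proof}

In terms of the number of observations, items 1 and 2 read as follows.

\begin{corollary}
Let $0<\varepsilon\le M^2/\mu$. Put $\nu=2^{T-1}-1$ if $\mathcal C=\cF(M,\mu)$ and $\nu=2^{T-2}$ if $\mathcal C=\cJ(M,\mu)$. Then $\cE_{\mathcal C}(N,T)\le\varepsilon$ holds if $N\ge(36M^2/(\mu\varepsilon))^\nu$, and it fails if $N<(cM^2/(\mu\varepsilon))^\nu$.
\end{corollary}

\begin{proof}
In both sums the last term is $N^{-1/\nu}$, and each term is at most the square of the next. So the sum is at least $N^{-1/\nu}$, and it is at most $2N^{-1/\nu}$ when $N^{-1/\nu}\le1/2$.
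\end{proof}

The cuts of SDDP need only be accurate near the states of the sampled tree. The next result shows that their inaccuracy elsewhere does not help. Condition \eqref{conv} is the usual form of the convergence of SDDP \cite{glp,guigues}.

\begin{proposition}\label{propsddp}
Consider the problem of Lemma \ref{lemJ} with any sample, or that of Lemma \ref{lemF} with distinct observations at stage $T$. For $k\ge1$, let $\Gamma_t^k$ be finite convex functions with $\Gamma_t^k\le\hQ_t$ on $X_t$ and $\Gamma_T^k\equiv0$. Let $p^k$ be the policy \eqref{policy} with $\Gamma_t^k$ in place of $\hQ_t$. Assume that, along every path of the sampled tree, its decisions $x_t^k$ satisfy
\begin{equation}\label{conv}
\lim_{k\to\infty}\,(\hQ_t-\Gamma_t^k)(x_t^k)=0,\qquad t\in[T-1].
\end{equation}
Then $\liminf_k\loss(p^k)$ satisfies the lower bound of the corresponding lemma.
\end{proposition}

\begin{proof}
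As $\Gamma_t^k\le\hQ_t$, the point $x_t^k$ minimizes $F_t(\cdot,x_{t-1}^k;\xi_t)+\hQ_t$ up to the error in \eqref{conv}. By strong convexity, Lemma \ref{lemholder} and induction on $t$, the decisions of $p^k$ converge to those of $\hat p$ on the sampled tree. In the problem of Lemma \ref{lemF} the decisions do not depend on the path, so $\loss(p^k)\to\loss(\hat p)$.

In the problem of Lemma \ref{lemJ}, the decision $\bar x_t=(\bar w_t,\bar z_t)$ of $\hat p$ is the same on all sampled paths and is interior to $X_t$; here $\bar z_1=r_1e^a$, and $\bar z_t=0$ for $t\ge2$. For $t<T$, choosing $z'=0$ at stage $t+1$ and using (P1) gives $0\le h_t(z)\le\frac12\rho_{t+1}^2\|z-\bar z_t\|^2$. So $\hQ_t$ is differentiable at $\bar x_t$, and its tangent plane $\ell_t$ there does not depend on $z$. Put $\ell_T\equiv0$.

Fix a sampled path and take an affine minorant of $\Gamma_t^k$ that is exact at $x_t^k$. It lies below $\hQ_t$ on $X_t$, with a gap tending to zero at the points $x_t^k\to\bar x_t$. Since $\bar x_t$ is interior, these affine functions form a bounded sequence. Each limit point supports $\hQ_t$ at $\bar x_t$, and so equals $\ell_t$. Hence $\ell_t-\eta_k\le\Gamma_t^k\le\hQ_t$ on $X_t$, with $\eta_k\to0$.

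Now take a path in the event $E$. Let $x_t^\circ=(\bar w_t,r_te^a)$ and $y_t^k$ be the decisions of $\hat p$ and of $p^k$ along it. By Steps 3 to 5 of the proof of Lemma \ref{lemJ}, $x_t^\circ$ minimizes $F_t(\cdot,x_{t-1}^\circ;\xi_t)+\ell_t$, and $\ell_t(x_t^\circ)=\hQ_t(x_t^\circ)$. Comparing $y_t^k$ with $x_t^\circ$ in the problem that defines $y_t^k$ gives
\[
\tfrac12\|y_t^k-x_t^\circ\|^2\le\eta_k+12\|y_{t-1}^k-x_{t-1}^\circ\|,
\]
where the last term is absent for $t=1$. So $y_t^k\to x_t^\circ$, the costs $V_t$ tend to $r_t^2$ on $E$, and the last paragraph of that proof applies.
\end{proof}

\begin{remark}[Role of the dimension]
Let $N\ge2$ and $T\ge2+2\log_2\log_2N$. In item 2 of Theorem \ref{main}, all terms with $t\ge T/2$ are at least $1/2$. The SAA policy then loses at least $c(T-1)M^2/(4\mu)$, while the policy of Lemma \ref{lembench} has expected loss at most $2(T-1)M^2/(\mu N)$ with the same data. The dimension $14NT^2$ of this example is optimal up to the factor $T^2$. Indeed, Dudley's entropy bound, applied to each bracket of \eqref{telescope} conditionally on $\hq_s$, gives the classical estimate $\E[\loss(\hat p)]=O(TMD\sqrt{n/N})$ for sets of dimension $n$ and diameter $D$, and in the example $D=O(M/\mu)$.
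\end{remark}

\begin{remark}[Regularization]
For static convex Lipschitz problems on bounded sets, adding $\frac\lambda2\|x\|^2$ with a suitable $\lambda$ makes the loss of SAA tend to zero uniformly in the dimension \cite{ssss}. For $N$ and $T$ as in the previous remark, no $\lambda\ge0$ achieves this when $\frac\lambda2\|x_t\|^2$ is added at every stage. If $\lambda\le1$, subtract $\frac\lambda2\|x_t\|^2$ from the costs of Lemma \ref{lemJ}. The problem is still convex, its regularized SAA policy is the policy studied in that lemma, and the Huber terms of the $V_t$ alone give a loss of at least $\frac14\sum_{t\ge2}r_t^2$. If $\lambda>1$, the deterministic cost $F_1(x)=-x/2$ on $[-1,1]$ already gives a loss of at least $1/4$.
\end{remark}

Finally, Lemma \ref{lemhelly} answers the question of \cite{bl} on strongly convex objectives. The examples of \cite{bl} have dimension linear in $N$, whereas ours have dimension $O(N^3\log N)$.

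\begin{corollary}
For $N\ge20$ and $0<\lambda\le1$, there are functions $\phi(\cdot\,;j)$, $j\in[N^2]$, which are $\lambda$-strongly convex and $8$-Lipschitz on the Euclidean unit ball $X$, with the following property. Let $\xi$ be uniform on $[N^2]$ and let $\hat x$ minimize over $X$ the average of $\phi$ on $N$ independent observations of $\xi$. Then, with probability at least $1/2$,
\[
\E_\xi[\phi(\hat x;\xi)]-\min_{x\in X}\E_\xi[\phi(x;\xi)]\ge\frac14\min\Big\{1,\frac1{\lambda N}\Big\}.
\]
\end{corollary}

\begin{proof}
Let $r=\min\{1,1/(\lambda N)\}$ and $\phi(x;j)=\frac\lambda2\|x\|^2+rf_j(x/r)$. For $\|z\|\le1$ we have $\phi(rz;j)\le r/(2N)+rf_j(z)$. The end of the proof of Lemma \ref{lemF} now applies, with $\hat x$ in place of $x_{T-1}$.
\end{proof}

\section{Conclusion}

We determined, up to universal constants, the worst-case out-of-sample loss of the SAA policy over all dimensions for two classes of strongly convex multistage problems. The required number of observations per stage has exponent $2^{T-1}-1$ in $1/\varepsilon$ for the class of \cite{bg}, and exponent $2^{T-2}$ for quadratically regularized convex costs. In the second class, the sampled problem can have an accurate optimal value and first decision, and be solved exactly, while its policy is poor.

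Two questions remain open. The first is the exact order of the loss as a function of both $N$ and $n$ when $N$ exceeds $n$. The second is to close the gap between the two bounds for smooth costs.

\begin{thebibliography}{99}

\bibitem{bg} P. Barros and V. Guigues. Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations. arXiv:2606.10161, 2026.

\bibitem{bglm} P. Barros, V. Guigues, J. Liang, and R. D. C. Monteiro. Dimension-free complexity guarantees for dual dynamic programming. arXiv:2606.10203, 2026.

\bibitem{beck} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{belovs} A. Belovs. Quantum algorithms for learning symmetric juntas via the adversary bound. \emph{Computational Complexity}, 24:255--293, 2015.

\bibitem{be} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

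\bibitem{bl} T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.

\bibitem{feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. In \emph{Advances in Neural Information Processing Systems 29}, 2016.

\bibitem{glp} P. Girardeau, V. Lecl\`ere, and A. B. Philpott. On the convergence of decomposition methods for multistage stochastic convex programs. \emph{Mathematics of Operations Research}, 40:130--145, 2015.

\bibitem{guigues} V. Guigues. Convergence analysis of sampling-based decomposition methods for risk-averse multistage stochastic convex programs. \emph{SIAM Journal on Optimization}, 26:2468--2494, 2016.

\bibitem{jl} W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics}, 26:189--206, 1984.

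\bibitem{lan} G. Lan. Complexity of stochastic dual dynamic programming. \emph{Mathematical Programming}, 191:717--754, 2022.

\bibitem{lanzhou} G. Lan and Z. Zhou. Dynamic stochastic approximation for multi-stage stochastic optimization. \emph{Mathematical Programming}, 187:487--532, 2021.

\bibitem{leclere} V. Lecl\`ere. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

\bibitem{liutong} H. Liu and J. Tong. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664, 2024.

\bibitem{park} H. Park and G. A. Hanasusanto. Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty. arXiv:2412.19299.

\bibitem{pereira} M. V. F. Pereira and L. M. V. G. Pinto. Multi-stage stochastic optimization applied to energy planning. \emph{Mathematical Programming}, 52:359--375, 1991.

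\bibitem{ssss} S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. In \emph{Conference on Learning Theory}, 2009.

\bibitem{shap06} A. Shapiro. On complexity of multistage stochastic programs. \emph{Operations Research Letters}, 34:1--8, 2006.

\bibitem{shapsddp} A. Shapiro. Analysis of stochastic dual dynamic programming method. \emph{European Journal of Operational Research}, 209:63--72, 2011.

\bibitem{zj} J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.

\bibitem{zhangsun} S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. \emph{Mathematical Programming}, 196:935--985, 2022.

\end{thebibliography}

\section{Appendix}

The proofs above use the following two standard facts.

\begin{lemma}\label{lempert}
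Let $\Phi$ and $\Phi'$ be $\mu$-strongly convex on a convex set, with minimizers $y$ and $y'$ on this set. Then
\[
\mu\|y-y'\|^2\le(\Phi-\Phi')(y')-(\Phi-\Phi')(y).
\]
\end{lemma}

\begin{proof}
Add $\Phi(y')\ge\Phi(y)+\frac\mu2\|y-y'\|^2$ and $\Phi'(y)\ge\Phi'(y')+\frac\mu2\|y-y'\|^2$.
\end{proof}

\begin{lemma}\label{lemmoreau}
Let $\alpha,\gamma>0$.
\begin{itemize}
\item[a)] If $\phi:\R^n\to\R$ is convex and $\alpha$-Lipschitz, then $\phi_\gamma(x)=\min_{x'}\{\phi(x')+\frac\gamma2\|x-x'\|^2\}$ is convex, $\alpha$-Lipschitz and $\gamma$-smooth. Moreover $\nabla\phi_\gamma(x)=g$ if and only if $g\in\partial\phi(x-g/\gamma)$.
\item[b)] Let $K$ be nonempty, closed and convex, with projection $P_K$. Then $H_\alpha(\dist(\cdot,K))$ is convex, $\alpha$-Lipschitz and $1$-smooth, and its gradient is $x-P_Kx$ at every $x$ with $\dist(x,K)\le\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The Moreau envelope $\phi_\gamma$ is convex and $\gamma$-smooth, with gradient $\gamma(x-x')$, where $x'$ is the minimizer \cite[Section 6.7]{beck}. This minimizer is characterized by $\gamma(x-x')\in\partial\phi(x')$, which gives the other two claims.

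b) Apply a) with $\phi=\alpha\dist(\cdot,K)$ and $\gamma=1$. Let $\delta=\dist(x,K)$. If $\|x-x'\|=s$, then $\dist(x',K)\ge[\delta-s]_+$, with equality on the segment from $x$ to $P_Kx$. Hence $\phi_1(x)=\min_{s\ge0}\{\alpha[\delta-s]_++s^2/2\}=H_\alpha(\delta)$. For $\delta\le\alpha$ the minimizer is $x'=P_Kx$.
\end{proof}

\end{document}
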